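# Master Fields on Graphs: Monomer-Dimer Model as a Single Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of the Monomer-Dimer (MD) model is an average of determinants over a binary gauge field. We ask when the average can be replaced by a master field: one configuration of a $U(d)$ gauge field whose determinant equals the $d$-th power of the partition function for all monomer weights. For finite simple graphs with positive dimer weights we prove that: (a) a master field independent of the dimer weights exists exactly when the graph has no $K_4$ minor, and we find all possible $d$; (b) every choice of dimer weights has a master field exactly when the graph excludes two minors, on five and six vertices; (c) on a triangle-free graph the same two minors decide the question for each single choice of dimer weights, provided the weights are equal or the graph has no $K_{3,3}$ subgraph. We also treat $d=1$ with nonzero complex dimer weights and no unitarity assumption. There a single determinant exists exactly when every block is an edge, a cycle, or a complete graph with Calogero-Moser weights.

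---

A gauge theory normally requires an average over all configurations of the gauge field. Occasionally one configuration reproduces the average, and it is then called a master field [1]. Kasteleyn's solution of the planar dimer model [2] is a phenomenon of this kind: one fixed choice of signs turns a determinant into the square of the partition function.

Chernyak and Chertkov [3] formulated the MD model on an arbitrary graph as a gauge theory. Its partition function is the average of a determinant over a $\mathbb Z_2$ gauge field, an identity that goes back to Godsil and Gutman [4]. They also expanded it in a series whose first term is a determinant and whose corrections are labeled by disjoint cycles. In this paper we ask when that theory has a master field. We allow the gauge group to be enlarged to $U(d)$, so that contributions of cycles can also cancel through anticommutation.

Let $G=(V,E)$ be a finite simple graph on $n$ vertices, with variable monomer weights $x_a$ and dimer weights $w_e=t_e^2$, where $t_e>0$. The partition function is the sum over matchings

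$$Z=\sum_M\ \prod_{e\in M}w_e\prod_{a\notin V(M)}x_a .\tag{1}$$

A gauge field of *rank* $d$ assigns matrices $U_{ab}=U_{ba}^{-1}\in U(d)$ to the edges. Let $A$ be the block matrix with $A_{ab}=t_{ab}U_{ab}$ on edges and zeros elsewhere, and let $X=\mathrm{diag}(x_a1_d)$. We call $U$ a *master field* for $(G,w)$ if

$$\det(X+iA)=Z^d\quad\text{for all }x.\tag{2}$$

It is *universal* if the same $U$ works for all $w$.

Two small graphs enter the answers. The wheel $W_4$ is a four-cycle with a hub joined to its four vertices. The graph $F$ is $K_4$ with two adjacent edges subdivided once each. We also need one integer. Choose a spanning tree in a block of $G$. For edges $e,f$ of the block outside the tree, put $\Omega_{ef}=1$ if $e\ne f$ and their fundamental cycles share an edge, and $\Omega_{ef}=0$ otherwise. Let $2\nu(G)$ be the largest rank of $\Omega$ over $\mathbb F_2$ among the blocks. Our results are the following.

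- **Statement 1.** $G$ has a universal master field of rank $d$ if and only if $G$ has no $K_4$ minor and $2^{\nu(G)}$ divides $d$. If $G$ has no $K_4$ minor, every master field is universal. (Section III B.)

- **Statement 2.** $(G,w)$ has a master field for every positive $w$ if and only if $G$ has neither $W_4$ nor $F$ as a minor. Equivalently, each block with an edge is a Wheatstone network, as defined in Section III A. For every other graph there is a nonempty open set of weights with no master field of any rank. (Section III C.)

- **Statement 3.** Let $G$ be triangle-free and fix positive weights $w$. Suppose that the weights are all equal, or that $G$ has no $K_{3,3}$ subgraph. Then $(G,w)$ has a master field if and only if $G$ has neither $W_4$ nor $F$ as a minor. (Section IV.)

- **Statement 4.** Let the $w_e$ be nonzero complex numbers. There is a constant complex $n\times n$ matrix $A$ with $Z=\det(\mathrm{diag}(x_a)+iA)$ if and only if each block with an edge is a single edge, a cycle, or a complete graph with weights
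$$w_{ab}=\frac{\lambda_a\lambda_b}{(z_a-z_b)^2}.\tag{3}$$
Here the $\lambda_a\neq0$ and the distinct $z_a$ are complex numbers chosen for that block. (Section V.)

We add three comments. First, the form of Eq. (2) loses no generality: every definite Hermitian determinantal representation of a power of the multivariate matching polynomial has this form (Section I A). That polynomial is stable [5]. Amini [6] showed that it is determinantal for forests, and that for every graph its hyperbolicity cone is spectrahedral. Brändén [7] showed that a hyperbolic polynomial need not have any determinantal power. Statement 1 identifies all graphs for which Amini's polynomial has one, and gives the least exponent.

Second, the closest earlier determinant formulas we know of concern restricted entries. Imaginary and quaternionic bond weights were used for special cyclic molecules, in single determinants or short averages [8,9]. With equal monomer weights, all orientations of a graph give the matching polynomial exactly when it has no even cycle [10]; see [11] for a recent refinement. A general algebraic criterion for the first power of a multiaffine polynomial to be a Hermitian determinant is given in [12]. To our knowledge the classifications above are new.

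Third, several ingredients are borrowed. Anticommuting matrices give determinantal powers of quadrics [13] and reduce the variance of the Godsil-Gutman estimator [14]. That variable edge weights isolate the traces around simple cycles is used for $SU(2)$ fields in [15]. The determinant formula for the weights (3) is known from the Calogero-Moser system [16], so the new part of Statement 4 is the converse.

Section I converts Eq. (2) into a cancellation rule for cycles. Section II derives the obstructions, and Section III constructs master fields. Sections IV and V treat triangle-free graphs and rank one, and Section VI concludes. Auxiliary graph theory is collected in two Appendices.

## I. Master Fields and Cycles

### A. Determinantal Representations

For $S\subseteq V$ let $\mu_S$ be the sum (1) for the induced graph $G[S]$, with every $w_e$ replaced by $-w_e$. Put $\mu=\mu_V$, and set $w_{ab}=0$ on non-edges. Then

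$$\mu_S=x_a\mu_{S-a}-\sum_{b\in S-a}w_{ab}\,\mu_{S-a-b}.\tag{4}$$

The substitution $x\to ix$ shows that Eq. (2) is equivalent to $\det(X-A)=\mu^d$. Extracting the coefficient of $\prod_{a\notin S}x_a^d$ gives the principal minors

$$\det(X-A)_S=\mu_S^d .\tag{5}$$

In particular, a master field restricts to a master field on every induced subgraph.

Now suppose only that $\mu^d=\det(\sum_ax_a\Pi_a-A)$, with Hermitian matrices and $\sum_a\Pi_a$ positive definite. After a congruence, $\sum_a\Pi_a=1$, and comparison of degrees shows that the size is $nd$. The top-degree part reads $\det\sum_ax_a\Pi_a=\prod_ax_a^d$, so each $\Pi_a$ is a projection of rank $d$. Projections that sum to $1$ are mutually orthogonal, hence $\sum_ax_a\Pi_a=X$ in a suitable basis. Equation (5) for $|S|\le2$ then gives $A_{aa}=0$ and $A_{ab}A_{ab}^*=w_{ab}1_d$. Thus $A$ comes from a master field.

If the $t_e$ are variables too, as in [6], and $A=\sum_et_eB_e$, we apply this argument with one nonzero $t_e$ at a time. The representation then comes from a universal master field.

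### B. Cancellation Rule

Let $A$ be a block matrix with $A_{aa}=0$ and $A_{ab}A_{ba}=w_{ab}1_d$. Assume that $A$ is Hermitian or that $d=1$. We claim that $\det(X-A)=\mu^d$ if and only if

$$\sum_{(a_1,\dots,a_k)}A_{aa_1}A_{a_1a_2}\cdots A_{a_ka}=0\qquad\text{whenever } a\in S\subseteq V,\ |S|\geq3,\tag{6}$$

where the sum runs over the orderings of $S-a$.

Write $R^S=(X-A)_S^{-1}$. Block inversion gives

$$(R^S_{aa})^{-1}=x_a-\sum_{b,c}A_{ab}R^{S-a}_{bc}A_{ca},\qquad R^S_{ab}=R^S_{aa}\sum_cA_{ac}R^{S-a}_{cb}\quad(b\ne a).\tag{7}$$

Moreover, $\det(R^S_{aa})^{-1}=\det(X-A)_S/\det(X-A)_{S-a}$.

Suppose that $R^{S'}_{bb}=(\mu_{S'-b}/\mu_{S'})1_d$ for all $b\in S'\subsetneq S$. Iterating the second formula in (7) gives $R^{S'}_{bc}=\sum_PA_P\,\mu_{S'\setminus P}/\mu_{S'}$. Here $P$ runs over sequences of distinct vertices of $S'$ from $b$ to $c$, and $A_P$ is the ordered product along $P$. The first formula in (7), together with (4), then yields

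$$(R^S_{aa})^{-1}=\frac{\mu_S}{\mu_{S-a}}1_d-\sum_CA_C\frac{\mu_{S\setminus C}}{\mu_{S-a}},\tag{8}$$

where $C$ runs over the oriented cycles in $S$ that start at $a$ and have at least three vertices. If (6) holds, the last sum vanishes. Induction on $|S|$ then proves (5).

Conversely, assume (5). For generic real $x$ we have $(R^S_{aa})^{-1}=x_a-Y$, where $Y$ is independent of $x_a$ and is Hermitian or scalar. Its determinant is $(\mu_S/\mu_{S-a})^d$, so $Y$ has a single eigenvalue and is scalar. Hence $R^S_{aa}=(\mu_{S-a}/\mu_S)1_d$ for all $a\in S$, and the last sum in (8) vanishes. The polynomials $\mu_{S'}$ have distinct leading monomials and are linearly independent, which gives (6).

For a gauge field, let $U_C$ be the holonomy around a cycle $C$, and put $t_C=\prod_{e\in C}t_e$ and $y_C=U_C+U_C^{-1}$. Pairing the two orientations turns (6) into

$$\sum_{C:\,V(C)=S}t_C\,y_C=0,\tag{9}$$

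with all holonomies based at one arbitrary vertex of $S$.

Call $C$ *null* if $y_C=0$, that is, if $U_C^2=-1$. This property and the norm $\|y_C\|$ do not depend on the base vertex. Call $C$ *solitary* if no other cycle has the same vertex set. Equation (9) has three immediate consequences.

- In a master field every solitary cycle is null.
- A field is universal if and only if every cycle is null, because the $t_C$ are distinct monomials.
- Each equation involves only one block. Master fields on the blocks can therefore be combined, after taking direct sums to equalize their ranks.

Gauge transformations $U_{ab}\to g_aU_{ab}g_b^{-1}$ preserve (9), and they allow us to set $U=1$ on any spanning tree.

## II. Obstructions

To take a limit later, we allow the $U_{ab}$ in this Section to be unitary elements of any nonzero unital $C^*$-algebra. A field satisfying (9) is called a *solution*. In a subdivision of a graph, the paths replacing the edges are called branches, and their ends are called corners.

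### A. Subdivisions of $K_4$

A subdivision of $K_4$ has seven cycles: four "triangles" and three "quadrilaterals". Suppose that the triangles and one quadrilateral are null. We claim that the other two quadrilaterals, based at any one corner, satisfy

$$y_C^2+y_{C'}^2=4.\tag{10}$$

Set $U=1$ on the three branches at that corner. Let $\alpha,\beta,\gamma$ be the transports along the other three branches, oriented cyclically. The triangles have holonomies $\alpha,\beta,\gamma,\alpha\beta\gamma$, and the quadrilaterals have holonomies $\alpha\beta,\beta\gamma,\gamma\alpha$. We may assume that the null quadrilateral is $\alpha\beta$.

An element with square $-1$ has inverse equal to its negative. Hence $\gamma\alpha\beta=-\alpha\beta\gamma$. Multiplying by $\alpha$ on the left and $\beta$ on the right gives $\alpha\gamma\alpha+\beta\gamma\beta=0$. Therefore

$$(\beta\gamma+\gamma\beta)^2+(\gamma\alpha+\alpha\gamma)^2=4+(\alpha\gamma\alpha+\beta\gamma\beta)\gamma+\gamma(\alpha\gamma\alpha+\beta\gamma\beta)=4,$$

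which is (10). In particular, *the seven cycles cannot all be null.*

The triangles are always solitary, since they have different sets of corners. Each quadrilateral omits one perfect matching of $K_4$. If two adjacent edges are subdivided, the quadrilaterals are distinguished by which of these two branches they contain, so they are solitary as well. We obtain:

**(O1)** A subdivision of $F$ has no solution, for any positive weights.

Next let $K$ consist of a four-cycle $1234$, a path $P$ from $1$ to $3$, and a path $P'$ from $2$ to $4$, both paths having length at least two. Five of its cycles are solitary. The two cycles $C,C'$ that contain both paths have the same vertex set, so $t_Cy_C+t_{C'}y_{C'}=0$. By (10), $y_C^2=4t_{C'}^2/(t_C^2+t_{C'}^2)$, and likewise for $C'$. Thus:

**(O2)** In every solution on $K$, the two cycles containing both $P$ and $P'$ have $0<\|y\|<2$, and the other five are null.

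### B. Subdivisions of $W_4$ and $K_{3,3}$

Each of $W_4$ and $K_{3,3}$ has nine cycles of length at most four. Since neither graph has a $K_4$ subgraph, these nine cycles are solitary in any subdivision.

For $W_4$ set $U=1$ on the spokes. For $K_{3,3}$ set $U=1$ on one branch and the four branches adjacent to it. In both cases the remaining four branches form a cycle, and we gauge each of them to be trivial except on one edge. Call their transports $\alpha,\beta,\gamma,\delta$, in cyclic order, and let $\Gamma$ be the group they generate. It contains every holonomy. In a solution, the nine elements

$$\alpha,\ \beta,\ \gamma,\ \delta,\ \alpha\beta,\ \beta\gamma,\ \gamma\delta,\ \delta\alpha,\ \alpha\beta\gamma\delta$$

have square $-1$. So $\alpha$ and $\gamma$ anticommute with $\beta$ and $\delta$, and the last relation becomes $(\alpha\gamma)^2(\beta\delta)^2=-1$.

The element $\varepsilon=(\alpha\gamma)^2=-(\beta\delta)^{-2}$ commutes with $\beta,\delta$ by its first expression and with $\alpha,\gamma$ by its second. Conjugation by $\alpha$ inverts $\alpha\gamma$, so $\varepsilon^2=1$. Modulo the central subgroup $\{\pm1,\pm\varepsilon\}$, the generators are commuting involutions. Consequently

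$$g^2\in\{\pm1,\pm\varepsilon\},\qquad (g+g^{-1})^2=2+2g^2,\qquad\|g+g^{-1}\|\in\{0,2\}\qquad(g\in\Gamma).\tag{11}$$

Number the edges and take $t_{e_j}=2^{2^j}$. The $t_C$ are then distinct powers of two. By (11), the largest nonzero term of (9), if there were one, would exceed the sum of the others in norm. So all cycles would be null. This is impossible, because the graph contains a subdivision of $K_4$. Thus:

**(O3)** On a subdivision of $W_4$ or $K_{3,3}$, every solution has $\|y_C\|\in\{0,2\}$ for all cycles $C$. For suitable positive weights there is no solution.

Finally, consider a master field on $K_{3,3}$ with equal weights. Restrict it to an eigenspace of $\varepsilon$, so that every $y_C^2$ equals $0$ or $4$. The six hexagons are the complements of the six perfect matchings, which we view as permutations. An even and an odd permutation share exactly one edge. Deleting that edge leaves a subdivision of $K_4$ whose cycles are five squares and these two hexagons.

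By (10), the hexagons of one parity are therefore null, while those of the other parity have holonomies $h_1,h_2,h_3$ with $h_j^2=1$. Equation (9) gives $h_1+h_2=-h_3$, and squaring gives $h_1h_2+h_2h_1=-1$. This contradicts (11) for $g=h_1h_2$. Thus:

**(O4)** $K_{3,3}$ with equal weights has no master field.

## III. Construction of Master Fields

### A. Wheatstone Networks

In this subsection parallel edges are allowed, and their contributions to $A$ are added. A *Wheatstone network* is built from a single *open* edge by repeatedly replacing an open edge $e=ab$ with one of three gadgets:

- **(P)** two parallel open edges;
- **(S)** a path $a\,u\,b$ of two open edges;
- **(B)** a Wheatstone bridge, with new vertices $u,v$, an open edge $uv$, and four *closed* edges $au,av,ub,vb$.

Closed edges are never replaced. We prove the following by induction on the construction: *given positive $t_e$ on the closed edges, there is one gauge field with $\det(X-A)=\mu^d$ for all $x$ and all real $t_e$ on the open edges.*

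For a single edge take $U=1$. Let $U$ have rank $d$ on $G$, and let $G'$ be obtained by replacing $e=ab$. We define a field of rank $2d$ as follows. Old edges $f$ carry $U_f\otimes1_2$. A gadget edge $f$ directed into $b$ carries $U_{ab}\otimes V_f$, and any other gadget edge carries $1_d\otimes V_f$. The $2\times2$ unitaries $V_f$ are specified below in terms of the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$.

In each case the block of $X-A$ on the new vertices has determinant $D^{2d}$. Its Schur complement is the matrix of $G$, tensored with $1_2$, after the substitutions

$$x_a\to x_a-\eta_a,\qquad x_b\to x_b-\eta_b,\qquad t_eU_{ab}\otimes1_2\to U_{ab}\otimes\Theta .\tag{12}$$

We check that, for real $x$ with $D\ne0$, the $\eta$'s are real scalars and $\Theta$ is Hermitian with scalar square $\tau^2$.

For (P), with amplitudes $t,t'$, take $V=\sigma_1,\sigma_2$. Then $D=1$, $\eta_a=\eta_b=0$ and $\Theta=t\sigma_1+t'\sigma_2$.

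For (S), with amplitudes $t,t'$, take $V=1_2$. Then $D=x_u$, $\eta_a=t^2/x_u$, $\eta_b=t'^2/x_u$ and $\Theta=(tt'/x_u)1_2$.

For (B), let $p,q,r,s,t$ be the amplitudes of $au,av,ub,vb,uv$, and put $\rho^2=p^2s^2+q^2r^2$. Take

$$V_{au}=V_{av}=1_2,\quad V_{ub}=\sigma_1,\quad V_{vb}=\sigma_2,\quad V_{uv}=m=\sigma_3\,(ps\,\sigma_2-qr\,\sigma_1)/\rho .$$

The unitary $m$ does not depend on $t$. It satisfies $m^{-1}=-m$. Being a linear combination of $\sigma_1$ and $\sigma_2$, it also satisfies $\sigma_1m\sigma_2=\sigma_2m\sigma_1$. Here $D=x_ux_v-t^2$, and the inverse of the block on $u,v$ is

$$\frac1D\begin{pmatrix}x_v&tm\\-tm&x_u\end{pmatrix}.$$

The two identities for $m$ cancel the cross terms in $\eta_a$ and $\eta_b$, and we find

$$\eta_a=\frac{p^2x_v+q^2x_u}{D},\quad\eta_b=\frac{r^2x_v+s^2x_u}{D},\quad\Theta=\frac{pr\,x_v\sigma_1+qs\,x_u\sigma_2+t\rho\,\sigma_3}{D}.\tag{13}$$

Diagonalizing $\Theta$ splits (12) into two rank-$d$ problems on $G$, with $t_e=\pm\tau$. By induction, the new determinant equals $(D\tilde\mu)^{2d}$, where $\tilde\mu$ is $\mu(G)$ with the shifted $x_a,x_b$ and with $w_e=\tau^2$. Explicitly,

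$$\tilde\mu=\mu(G-e)-\eta_a\mu(G-a)-\eta_b\mu(G-b)+(\eta_a\eta_b-\tau^2)\mu(G-a-b).$$

On the other hand, sort the matchings of $G'$ by which of $a,b$ are covered by gadget edges:

$$\mu(G')=D\big[\mu(G-e)-\eta_a\mu(G-a)-\eta_b\mu(G-b)\big]+\kappa\,\mu(G-a-b).$$

Here $\kappa=-t^2-t'^2$ for (P), $\kappa=0$ for (S), and $\kappa=\rho^2$ for (B). In all three cases $\kappa=D(\eta_a\eta_b-\tau^2)$. For (B) this is the identity $D^2(\eta_a\eta_b-\tau^2)=\rho^2(x_ux_v-t^2)$, read off from (13). Hence $D\tilde\mu=\mu(G')$. Both sides of the desired identity are polynomials, so the induction is complete.

### B. Universal Fields and Their Rank

A graph with a $K_4$ minor contains a subdivision of $K_4$. By (10) it has no universal field. If $G$ has no $K_4$ minor, its blocks are built by (P) and (S) alone (Appendix A). All edges are then open, and the field just constructed is universal.

In such a graph every cycle is solitary. Indeed, suppose $C\neq C'$ have the same vertex set. Some edge $ab$ of $C'$ is a chord of $C$. The path $C'-a-b$ covers both arcs of $C-a-b$, so one of its edges joins them. These two chords and $C$ form a subdivision of $K_4$. It follows that every master field on $G$ is universal.

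It remains to find the possible ranks on a 2-connected block. Set $U=1$ on the chosen spanning tree. For an edge $e$ outside the tree, write $g_e$ for its matrix and $C_e$ for its fundamental cycle. We claim that a universal field satisfies

$$g_e^2=-1,\qquad g_eg_f=(-1)^{\Omega_{ef}}g_fg_e .\tag{14}$$

The first relation says that $C_e$ is null. The graph with adjacency matrix $\Omega$ is connected. Otherwise the fundamental cycles would split into two edge-disjoint families, and no cycle could meet both, contrary to 2-connectivity. Let $e=e_0,\dots,e_k=f$ be a shortest path in this graph.

The sum $C_{e_0}+\dots+C_{e_k}$ modulo two is a single cycle. To see this, note that any cycle contained in it is the sum over some nonempty subset $J$ of the indices. If $J$ is proper, choose consecutive indices $j\in J$ and $j'\notin J$. An edge common to $C_{e_j}$ and $C_{e_{j'}}$ lies on no third cycle of the path, since the path is shortest. That edge belongs to the sum over $J$ but not to the full sum, a contradiction.

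The holonomy of this cycle is, up to sign, the product of all the $g_{e_j}$ in some order. For $k=1$ its nullity says that $g_e$ and $g_f$ anticommute. For $k\geq2$, induction on $k$ gives (14) for every pair on the path except $e,f$. With a suitable orientation the holonomy is then $\pm g_eg_fh$, where $h=g_{e_1}\cdots g_{e_{k-1}}$. We have $h^2=(-1)^{(k-1)+(k-2)}=-1$, and $h$ anticommutes with both $g_e$ and $g_f$. Nullity gives $(g_eg_f)^2=1$, so $g_e$ and $g_f$ commute. This proves (14).

Let the alternating form $\Omega$ have rank $2\nu$. A symplectic basis provides $\nu$ mutually commuting pairs of anticommuting involutions, each involution a product of the $g_e$ times a phase. They generate the algebra of $2^\nu\times2^\nu$ matrices, so $2^\nu$ divides $d$.

Conversely, $\Omega$ is the pullback of the standard symplectic form on $\mathbb F_2^{2\nu}$. So (14) can be realized by $i$ times tensor products of $\nu$ matrices from $\{1_2,\sigma_1,\sigma_2,\sigma_3\}$. The square of any word in the $g_e$ is a sign determined by (14) alone. For the word of a cycle this sign is $-1$, because we have already constructed one universal field. Hence every unitary realization of (14) is universal. Taking direct sums and combining the blocks proves Statement 1.

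In particular, $\nu(G)$ does not depend on the spanning trees when $G$ has no $K_4$ minor. The least rank is $2^{\lfloor(k-1)/2\rfloor}$ for $K_{2,k}$ with $k\ge 2$, and $2^{\lfloor k/2\rfloor}$ for a ladder of $k$ squares.

### C. Excluded Minors

If $G$ has no $W_4$ or $F$ minor, each of its blocks with an edge is a Wheatstone network (Appendix A). If the blocks are Wheatstone networks, Section III A supplies a master field for every positive $w$.

Now suppose that $G$ has one of the two minors. By Appendix A it has a subgraph $H$ that is a subdivision of $F$, $W_4$ or $K_{3,3}$. Using (O1) or (O3), choose positive weights on $H$ with no solution. Extend them by zero to weights $w^0$ on $G$.

Assume that positive weights $w^{(k)}\to w^0$ have master fields $U^{(k)}$, of arbitrary ranks $d_k$. Consider the $C^*$-algebra of bounded sequences of $d_k\times d_k$ matrices, modulo the sequences tending to zero in norm. It is unital and nonzero. The sequences $(U^{(k)}_{ab})$ define unitaries in it that satisfy (9) with weights $w^0$. Only cycles of $H$ contribute, so they form a solution on $H$, a contradiction.

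Therefore no positive weights sufficiently close to $w^0$ have a master field. This closes the circle of implications and proves Statement 2.

## IV. Triangle-Free Graphs

One direction of Statement 3 follows from Statement 2. For the other, let $(G,w)$ satisfy the hypotheses and have a master field. A $K_{3,3}$ subgraph of a triangle-free graph is induced. So by (O4), under either hypothesis, $G$ has no such subgraph.

### A. Induced Subgraphs

Call an induced subdivision of $K_4$ a *frame*. By (O1), the subdivided edges of a frame lie in one perfect matching. Both edges of that matching are subdivided, since $G$ has no triangle. Every frame thus has the shape described in (O2).

A *wheel* is an induced cycle on at least four vertices, together with a vertex having at least three neighbors on it. The graph $G$ contains no induced wheel. Indeed, those neighbors would be pairwise nonadjacent, so a cycle through the hub would be determined by its vertex set. All cycles of the wheel would be solitary, contrary to (10).

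Nor does $G$ contain an induced subdivision of $K_{3,3}$ or $W_4$. The former would have a subdivided edge. The latter, not being a wheel, would have a subdivided spoke. Deleting the interior of that branch leaves a frame, on which (O2) contradicts (O3).

Lemma 2.2 of Lévêque, Maffray and Trotignon [17] states that a graph with a $K_4$ minor contains, as an induced subgraph, a subdivision of $K_4$, a prism, a wheel or $K_{3,3}$. Prisms contain triangles. Hence, if $G$ has a $K_4$ minor, it has a frame.

### B. Separation by a Frame

We claim that *for every frame, deleting the four edges of its cycle $1234$ disconnects $P$ from $P'$ in $G$.*

Otherwise there are a frame $K$ and a path $Q=q_1\dots q_k$ outside $K$, such that $q_1$ has a neighbor on $P$ and $q_k$ has a neighbor on $P'$. Choose them with $|V(K)\cup V(Q)|$ minimal. Then $Q$ is induced, only $q_1$ has neighbors on $P$, and only $q_k$ has neighbors on $P'$. The path $P$ forms an induced cycle with vertex $2$, and also with vertex $4$. Since there are no wheels, $q_1$ has at most two neighbors on $P$. Similarly, $q_k$ has at most two on $P'$.

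Suppose first that $q_1$ has two neighbors on $P$. They are nonadjacent. Reroute $P$ through $q_1$, discarding the vertices between them. If $k\geq2$, this gives a frame and a path with fewer vertices in total, a contradiction. If $k=1$, the absence of wheels shows that $q_1$ is adjacent to neither $2$ nor $4$. There are then two possibilities.

- If $q_1$ has one neighbor on $P'$, the rerouted graph is an induced subdivision of $K_{3,3}$.
- If it has two, then by symmetry it is also adjacent to neither $1$ nor $3$. Rerouting $P'$ as well gives an induced subdivision of $W_4$ with hub $q_1$.

Both are excluded. The same reasoning applies to $q_k$.

So $q_1$ has a unique neighbor $u$ on $P$, and $q_k$ has a unique neighbor $v$ on $P'$. If both are interior vertices of their paths, $K\cup Q$ induces a subdivision of $K_{3,3}$. If exactly one is interior, it induces a subdivision of $W_4$. We may therefore assume $u=1$ and $v=2$.

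Let $K'$ be obtained from $K$ by replacing the edge $12$ with the path $1Q2$. It is a subdivision of $F$, so its cycles have distinct vertex sets. Every cycle of $G[K\cup Q]$ through $Q$ lies in $K'$, except for the one on $Q\cup\{1,2\}$. Hence the four cycles of $K'$ through $Q$ are solitary in $G$, and they are null.

The other three cycles of $K'$ lie in $K$. By (O2), two of them are null and the third has $\|y\|<2$. But (10), applied to $K'$, gives $y^2=4$ for that third cycle. This contradiction proves the claim.

### C. Induction

Take a counterexample to Statement 3 with the fewest vertices. It has a master field and a $W_4$ or $F$ minor. It is 2-connected, since both minors are, and it has a frame. Deleting the four edges of the cycle $1234$ leaves two components, $N\supseteq P$ and $N'\supseteq P'$. Thus $G$ is obtained by gluing the 2-connected graphs $N+13$ and $N'+24$ to $K_4$ along the virtual edges $13$ and $24$, in the sense of Appendix A.

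The proper induced subgraph on $V(N)\cup\{2\}$ has no $W_4$ or $F$ minor, by minimality. It is obtained by gluing a triangle to $N+13$ along $13$. By Appendix A, any decomposition of $N+13$ is therefore tame, with $13$ counted as virtual. The same holds for $N'+24$.

Gluing these decompositions to $K_4$ gives a tame decomposition of $G$. So $G$ is a Wheatstone network, and by Statement 2 it has neither minor. This contradiction proves Statement 3.

For example, a rectangular piece of the square lattice with at least three vertices on each side has no master field, whatever its positive dimer weights.

## V. Rank One and Calogero-Moser Weights

Let the $w_e$ be nonzero complex numbers, and suppose that $\det(\mathrm{diag}(x_a)-A)=\mu$. Equation (5) gives $A_{aa}=0$ and $A_{ab}A_{ba}=w_{ab}$, so the rule (6) applies.

Within a connected component, $A$ vanishes on non-edges. Otherwise take nonadjacent $a,b$ at the least distance such that $A_{ab}\neq0$, and let $S$ be the vertex set of a shortest path between them. Since $A_{ba}=0$, the sum (6) would have exactly one nonzero term.

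For a solitary cycle, Eq. (6) says that the product of the ratios $A_{ab}/A_{ba}$ around it equals $-1$. Consider an induced *theta*: three internally disjoint paths with common ends. Its three cycles are solitary. With suitable orientations their three products multiply to $1$, which is impossible. By Appendix B, every 2-connected block is therefore a cycle or a complete graph.

Consider a complete block with vertices $0,1,2,\dots$. Conjugate $A$ by a diagonal matrix so that $A_{0a}=-A_{a0}$. Equation (6) on $\{0,a,b\}$ gives $A_{ab}=-A_{ba}$. Put $r_{ab}=1/A_{ab}$ and $r_{aa}=0$. Equation (6) on $\{0,1,a,b\}$, divided by the product of the six entries, becomes the Plücker relation

$$r_{01}r_{ab}=r_{0a}r_{1b}-r_{0b}r_{1a}.\tag{15}$$

It holds trivially when indices coincide. Hence $r_{ab}=\det(v_a,v_b)$ for pairwise independent vectors $v_a\in\mathbb C^2$. After a unimodular change of basis, $v_a=c_a(z_a,1)$ with $c_a\neq0$ and distinct $z_a$. Then $w_{ab}=-1/r_{ab}^2$ has the form (3), with $\lambda_a=i/c_a^2$.

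For the converse we construct $A$ block by block. On a single edge, choose any entries with $A_{ab}A_{ba}=w_{ab}$. On a cycle do the same, and then rescale the two entries of one edge reciprocally so that the two orientations cancel. For the weights (3), put

$$A_{ab}=\frac{i\sqrt{\lambda_a}\sqrt{\lambda_b}}{z_a-z_b}.$$

Equation (6) requires the sum of $\prod(z_b-z_c)^{-1}$ over the oriented cycles on $S$ to vanish, the product being over the steps $b\to c$. Fix a cyclic order of $S-a$. Inserting $a$ between consecutive vertices $b,c$ multiplies the product by

$$\frac{z_b-z_c}{(z_b-z_a)(z_a-z_c)}=\frac1{z_b-z_a}-\frac1{z_c-z_a}.$$

The sum over the insertion points telescopes to zero. This proves Statement 4.

For real $z_a$ and positive $\lambda_a$ this matrix is Hermitian. Thus $K_5$ has a master field for special weights, although it has a $W_4$ minor. Triangle-freeness cannot be dropped from Statement 3.

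## VI. Summary and Conclusions

We have reduced the existence of a master field for the MD model to the cancellation rule (9). Fields that work for all dimer weights at once exist precisely on graphs without a $K_4$ minor, where they are the representations of the Clifford relations (14). If the field may depend on the weights, one more operation, the Wheatstone bridge, accounts for all graphs on which every positive choice of weights is representable. On triangle-free graphs, under the hypotheses of Statement 3, no tuning of the weights enlarges this class. In rank one, the corrections in the determinant series of [3] can be made to cancel identically only for the blocks listed in Statement 4.

Several questions remain open.

- For $d\geq2$ we have not classified the individual weights that admit a master field on graphs with triangles, or on triangle-free graphs containing $K_{3,3}$ with unequal weights. The complete graph with equal weights is the most natural unresolved family.

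- Statement 1 gives the least rank on graphs without a $K_4$ minor. For general Wheatstone networks our construction gives only an upper bound.

- Unitarity was used to show that the Schur complements in (7) are scalar. For the gauge group $GL(d,\mathbb C)$ they might have nilpotent parts, and we do not know whether more graphs then become representable.

## Appendix A: Graphs without $W_4$ and $F$ Minors

We use two theorems of Tutte [18]. The first says that every 2-connected graph has a *decomposition* into pieces, each of which is a cycle, a bundle of at least three parallel edges, or a simple 3-connected graph. The pieces are the nodes of a tree. Neighboring pieces are glued along a pair of *virtual* edges, whose ends are identified and which are then deleted. The second says that a 3-connected graph on at least five vertices has an edge whose contraction leaves it 3-connected.

Call a decomposition *tame* if every 3-connected piece is a $K_4$ with no two adjacent virtual edges.

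*If a simple 2-connected graph $G$ has no $W_4$ or $F$ minor, every decomposition of it is tame.* A virtual edge $ab$ of a piece stands for a subgraph of $G$ with at least two edges, which becomes 2-connected when $ab$ is added. Since $G$ is simple, this subgraph has a third vertex, and hence contains a path from $a$ to $b$ of length at least two. Therefore $G$ contains a subdivision of each piece in which all virtual edges are subdivided.

A 3-connected piece on at least five vertices contracts to a 3-connected graph on exactly five. The complement of that graph is a matching, so the graph contains $W_4$. A $K_4$ piece with two adjacent virtual edges produces a subdivision of $F$. Both cases are excluded.

*A graph with a tame decomposition is a Wheatstone network.* Root the tree of pieces. Starting from one edge, (P) and (S) build any cycle or bundle with all edges open. Applying (P) and then (B) builds $K_4$ with any prescribed perfect matching open. So the root piece can be built with its virtual edges open.

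Each child, with its attaching virtual edge removed, is a path, a bundle, or a Wheatstone bridge. In the last case only the middle edge can be virtual. The child can thus be substituted for an open edge, leaving its own virtual edges open, and we continue down the tree. If $G$ has no $K_4$ minor, there are no 3-connected pieces and (B) is never used.

*A graph with a $W_4$ or $F$ minor contains a subdivision of $F$, $W_4$ or $K_{3,3}$.* Since $F$ has maximum degree three, an $F$ minor gives a subdivision of $F$. A $W_4$ minor gives a subdivision either of $W_4$ or of a graph obtained by splitting its hub into two adjacent vertices of degree three. The latter graphs are $K_{3,3}$ and the triangular prism. The prism with one edge of a triangle deleted is $F$.

## Appendix B: Induced Thetas

We prove a standard variant of a lemma in [19]: *a simple 2-connected graph that is neither a cycle nor complete contains an induced theta.* One of the three paths of the theta may be a single edge.

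If the graph has a triangle, let $K$ be a maximal clique containing one. Otherwise let $K$ be a shortest cycle. In both cases some vertex lies outside $K$.

Suppose that an outside vertex $v$ has two neighbors $a,b$ in $K$. In the clique case, $v$ misses some $c\in K$, and $\{v,a,b,c\}$ induces a theta. In the cycle case, a third neighbor would create a cycle of length at most $|K|/3+2<|K|$. So $K$ and $v$ induce a theta.

Otherwise take a shortest path with distinct ends $a,b\in K$ and nonempty interior outside $K$. It exists by 2-connectivity. By minimality its interior is chordless, and is joined to $K$ only by the two end edges. In the cycle case this path and $K$ induce a theta. In the clique case the path and any third vertex of $K$ do so.
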